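# Exact Algorithms for Euclidean Range Assignment Problems: Subexponential Symmetric Connectivity and a Barrier for Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a range assignment problem, $n$ stations in $\mathbb{R}^d$ choose transmission ranges that establish a prescribed kind of connectivity, and a range $r$ costs $r^\alpha$. We show that for fixed $d\ge 2$ and $\alpha\ge 1$ the symmetric connectivity problem and its Steiner version can be solved in time $2^{O(n^{1-1/d})}$, assuming exact arithmetic on the costs. The same bound holds for broadcast, multicast and strong connectivity if the ratio of the largest to the smallest distance is polynomially bounded. Without a bound on this ratio, the directed problems behave differently, even in the plane: for every $\alpha>1$ we reduce 3-SAT with $m$ clauses to broadcast and to strong connectivity on only $O(m)$ points. If the Exponential Time Hypothesis holds, the best possible exponent is therefore $\Theta(n^{1-1/d})$ for symmetric connectivity and, for $\alpha>1$, $\Theta(n)$ for the three directed problems.

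## 1 Introduction

A station in a wireless network pays only for its longest link. If the stations form a set $P\subset\mathbb{R}^d$ and binary variables $x_{pq}$ select the links, the total power is

$$f(x)=\sum_{p\in P}\max_{q\in P}\,|pq|^\alpha x_{pq},$$

where $|pq|$ is the Euclidean distance and typically $\alpha=2$. Range assignment problems ask to minimize this submodular function over all networks with a given connectivity property.

Two kinds of exact methods are available: (a) integer programming, and (b) dynamic programming over subsets of the stations. Baumann, Berckey and Buchheim [4] follow the first route. They use the submodularity of $f$ to treat symmetric connectivity, multicast and broadcast in a common framework, and solve instances in the plane with up to 25 stations. Neither kind of method uses the geometry of the instance, and neither comes with a worst-case bound better than $2^{O(n)}$.

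In this paper, we ask whether geometry makes these problems easier to solve exactly. The answer depends on the connectivity requirement. Let $\Delta$ be the *spread* of $P$, the ratio of its largest to its smallest distance. For fixed $d\ge2$ and $\alpha>1$ we obtain the following exponents. The upper bounds assume exact arithmetic on the costs, and the lower bounds assume the Exponential Time Hypothesis (ETH).

| problem | algorithm | lower bound |
|---|---|---|
| symmetric connectivity | $O(n^{1-1/d})$ | $\Omega(n^{1-1/d})$, with $\Delta=O(n)$ |
| broadcast, multicast | $O(\min\{n,\ n^{1-1/d}+\log\Delta\log^2 n\})$ | $\Omega(n)$, with $\Delta=2^{O(n)}$ |
| strong connectivity | as for broadcast | both of the above |

In the plane, symmetric connectivity can thus be solved in time $2^{O(\sqrt n)}$. The same running time for broadcast would solve 3-SAT with $m$ clauses in time $2^{O(\sqrt m)}$. The latter statement needs no hypothesis. Since refutations of ETH have recently been claimed (see the discussion in [3]), we state our hardness theorems as unconditional reductions and derive the consequences under ETH separately.

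Section 2 defines the problems. Section 3 shows that optimal solutions can cross a suitable separator in only few ways, and Section 4 turns this into an algorithm. Section 5 applies the algorithm to the individual problems and compares it with earlier work. The reductions are given in Section 6.

## 2 The Problem

Let $P\subset\mathbb{R}^d$ consist of $n\ge2$ distinct points. We regard $d\ge 2$ and $\alpha\ge1$ as constants. A *range assignment* is a function $r\colon P\to\mathbb{R}_{\ge0}$. It defines a digraph $D_r$ with an arc $(p,q)$ whenever $0<|pq|\le r(p)$, and a graph $G_r$ with an edge $pq$ whenever both arcs are present. We consider

$$\min\ \sum_{p\in P} r(p)^\alpha\quad\text{s.t. } r \text{ is feasible.}\tag{1}$$

Given terminals $T\subseteq P$ and a source $s\in T$, feasibility has one of three meanings.

- *Symmetric multicast:* $T$ lies in one component of $G_r$. For $T=P$ this is *symmetric connectivity*.
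- *Multicast:* every terminal is reachable from $s$ in $D_r$. For $T=P$ this is *broadcast*.
- *Strong connectivity:* $D_r$ is strongly connected. Here $T=P$ and $s$ is arbitrary.

A *ball* is a pair $(p,\rho)$ with $p\in P$ and $\rho=|pq|$ for some $q\in P$, possibly $q=p$. Its cost is $\rho^\alpha$. In an optimal assignment every pair $(p,r(p))$ is a ball, since otherwise $r(p)$ could be decreased.

As is customary for the Euclidean traveling salesman problem [6], our algorithms assume that sums of costs can be formed and compared exactly in unit time. For rational coordinates and even integers $\alpha$, this assumption can be dropped at the price of a factor polynomial in the input length. Our reductions run in polynomial time on a Turing machine and produce rational coordinates.

## 3 A Separator Approach

We first show that two stations with large ranges are never close to each other in an optimal solution. In the symmetric case a station can have many neighbors, each of which must pay for being reconnected elsewhere. It suffices, however, to reconnect a constant number of them at each scale.

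**Lemma 1.** *There is a constant $K=K(d,\alpha)$ such that every optimal solution $r$ of any of the three problems satisfies*

$$\min\{r(p),r(q)\}\le K\,|pq|\quad\text{for all } p\ne q.\tag{2}$$

*Proof.* Let $\delta=|pq|$ and $\rho=r(q)\le r(p)$, and assume $\rho>\delta$. Lower the range of $q$ to $\delta$ and raise the range of $p$ to $\max\{r(p),\rho+\delta\}$. Every lost arc $(q,v)$ is replaced by the path $q,p,v$. In the two directed problems the new assignment is therefore feasible.

In the symmetric problem, consider the neighbors $v$ of $q$ in $G_r$ with $|qv|>\delta$. They lie in at most $1+\log_2(\rho/\delta)$ shells of the form $2^{-j-1}\rho<|qv|\le2^{-j}\rho$. Divide shell $j$ into $O(1)$ pieces of diameter at most $2^{-j-1}\rho$. Since $r(v)\ge|qv|$, the neighbors in one piece are pairwise adjacent. In each piece containing a neighbor, choose one such $v$ and raise its range to $\max\{r(v),|qv|+\delta\}$. Then $v$ is adjacent to $p$, and $p$ is still adjacent to $q$. Hence every lost edge is replaced by a path.

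Each raise costs at most $\alpha\delta(2\rho)^{\alpha-1}$. The total change in cost, divided by $\rho^\alpha$, is thus at most

$$-1+(\delta/\rho)^\alpha+O\bigl((\delta/\rho)(1+\log(\rho/\delta))\bigr).$$

This is negative once $\rho/\delta$ exceeds a suitable constant $K\ge 1$. □

Call a set of balls *sparse* if its centers are distinct and its radii satisfy (2). In a sparse set, the balls of radius greater than $\rho/2$ have centers more than $\rho/(2K)$ apart. Hence only $O(1)$ of them are centered in any cube of side $O(\rho)$. We call this the *packing bound*.

A *split* of $U\subseteq P$ is an ordered partition $(U_1,U_2)$ of $U$ into nonempty sets. A ball *cuts* the split if it is centered in $U_1$ and contains a point of $U_2$. For the directed problems, we also say that a ball cuts the split if it is centered in $U_2$ and contains a point of $U_1$. In either case, every link between $U_1$ and $U_2$ has an endpoint whose ball cuts the split. This difference between the definitions is the reason why the spread matters only for the directed problems.

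Let $\mathcal F(U_1,U_2)$ be the family of all sparse sets of cutting balls. To make this family small, we average over concentric cubes, as in the separator theorems of Smith and Wormald [17] and de Berg et al. [6, 7].

**Lemma 2.** *Let $\gamma=1/(5^d+1)$. Every $U\subseteq P$ with $|U|=m\ge2$ has a split with $|U_1|,|U_2|\le(1-\gamma)m$ and $|\mathcal F(U_1,U_2)|\le 2^{O(W)}$, where*

$$W=\begin{cases} n^{1/4}m^{3/4-1/d} & \text{in the symmetric case,}\\ n^{1/4}m^{3/4-1/d}+\log\Delta\,\log n & \text{in the directed cases.}\end{cases}$$

*The split and the family can be computed in time $2^{O(W)}$.*

*Proof.* Note that $\log n=O(W)$. If $\gamma m\le1$, any split is balanced as required, and its family has size $n^{O(1)}$.

Otherwise take a smallest axis-parallel cube that is centered at a point of $U$ and contains at least $\gamma m$ points of $U$. After translating and scaling, it is $[-1,1]^d$. Choose $t\in[1,2]$ uniformly at random and let $U_1=\{p\in U\mid \|p\|_\infty\le t\}$. The cube $[-2,2]^d$ is covered by $5^d$ cubes of side $4/5$. By minimality, each of them contains fewer than $\gamma m$ points of $U$. Thus $\gamma m\le|U_1|\le(1-\gamma)m$ for every $t$.

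Cutting balls have positive radius. For an integer power $\rho$ of two, say that a ball has *class* $\rho$ if its radius lies in $(\rho/2,\rho]$.

First let $\rho\le1$. The center $p$ of a cutting ball of class $\rho$ satisfies $\bigl|\|p\|_\infty-t\bigr|\le\rho$. Consider the grid of half-open cells of side $\rho$, and call a cell *active* if it contains a point of $U$ satisfying this inequality. A fixed cell is active with probability at most $3\rho$. Only cells meeting $U\cap[-3,3]^d$ can be active, and there are at most $M_\rho=\min\{m,(7/\rho)^d\}$ of them.

For such a cell $z$, let $N_z$ be the number of points of $P$ in the block of $3^d$ cells around $z$. At most $N_z^2$ balls of class $\rho$ are centered in $z$, and a sparse set contains $O(1)$ of them. The logarithm of the number of choices in $z$ is therefore $O(\log(1+N_z))=O(N_z^{1/4})$. As $\sum_z N_z\le3^dn$, Hölder's inequality gives $\sum_zN_z^{1/4}=O(M_\rho^{3/4}n^{1/4})$. Hence the expected logarithm of the number of choices for all classes $\rho\le 1$ is

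$$O\Bigl(n^{1/4}\sum_{\rho\le1}\rho\,M_\rho^{3/4}\Bigr)=O\Bigl(n^{1/4}\Bigl(\sum_{\rho\le m^{-1/d}}\rho\, m^{3/4}+\sum_{\rho>m^{-1/d}}\rho^{1-3d/4}\Bigr)\Bigr).$$

Both sums are geometric, with $1-3d/4<0$, and both are $O(m^{3/4-1/d})$. Fix a value of $t$ for which the expectation is not exceeded.

Now consider cutting balls of radius greater than one. In the symmetric case they are centered in $[-2,2]^d$, so a sparse set contains $O(1)$ of them. In the directed cases they meet $[-2,2]^d$, so a sparse set contains $O(1)$ of them in each class. At most $2+\log_2\Delta$ classes occur. As there are at most $n^2$ balls, the bound on $|\mathcal F(U_1,U_2)|$ follows.

Our split is one of the at most $m^2$ splits defined by cubes centered at points of $U$. Each family is closed under taking subsets, so backtracking lists it in polynomial time per member. We run these enumerations in parallel for all balanced candidates and stop when the first one finishes. □

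Applying Lemma 2 recursively yields a binary tree whose nodes are subsets of $P$. Its root is $P$ and its leaves are the singletons. For an inner node $U$, let $\mathcal F_U$ be the family of its split. For a leaf $\{p\}$, let $\mathcal F_{\{p\}}$ consist of all sets of at most one ball centered at $p$. The *width* $w$ of the tree is the maximum of $\sum\log_2|\mathcal F_U|$ over all paths from the root to a leaf. Since $\mathcal F_U$ is closed under taking subsets, each of its members has at most $\log_2|\mathcal F_U|$ balls.

## 4 A Dynamic Programming Approach

We first express all three problems in terms of spanning arborescences. For multicast let $H_r$ be $D_r$, and for symmetric multicast let it be $G_r$ with every edge oriented both ways. In both cases, add a dummy arc $(s,q)$ for each $q\notin T$ with $r(q)=0$.

The head of a dummy arc has no outgoing arcs. So if $H_r$ has a spanning arborescence rooted at $s$, then $r$ is feasible. Conversely, if $r$ is optimal, all points not reached from $s$ are nonterminals of range zero, so such an arborescence exists. For strong connectivity we ask for two spanning arborescences rooted at $s$, one in $H_r=D_r$ and one in its reverse. In every case, the presence of an arc depends only on the balls of its endpoints.

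We try all choices for the ball of $s$ and regard this ball as chosen above the root of the tree. A *plan* consists of

(a) a set $b_U\in\mathcal F_U$ for every node $U$, such that altogether each point receives exactly one ball, which defines an assignment $r$;

(b) for every leaf $\{p\}$, a set $Z_p$ of arcs of $H_r$, each joining $p$ to a point whose ball is chosen above this leaf.

The plan is *valid* if the sets $Z_p$ are disjoint and their union is a spanning arborescence rooted at $s$. For strong connectivity, (b) and the validity condition apply to each of the two digraphs. The cost of a plan is the cost of $r$. Every valid plan defines a feasible assignment.

**Lemma 3.** *Every optimal assignment is defined by a valid plan.*

*Proof.* For $p\ne s$, place the ball $(p,r(p))$ at the highest node whose split it cuts, or at the leaf $\{p\}$ if there is no such node. By Lemma 1, the set placed at $U$ belongs to $\mathcal F_U$.

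Consider an arc of a spanning arborescence. If it joins $s$ and $q$, put it into $Z_q$. Otherwise let $U$ be the lowest node containing both endpoints. The ball of one endpoint cuts the split of $U$, so it is placed at or above $U$. Put the arc into $Z_q$, where $q$ is the other endpoint. □

A *subproblem* $(U,A)$ consists of a node $U$ and the set $A$ of balls chosen above it. Let $C$ be the set of centers of $A$, so that $s\in C$ and $|C|\le w+1$. A *partial plan* makes the choices (a) and (b) at $U$ and its descendants, giving one ball to each point of $U\setminus C$ and none to any other point. It is *admissible* if its arcs, counted with multiplicity on the vertex set $U\cup C$, satisfy two conditions:

- the indegree is one on $U\setminus C$, at most one on $C$, and zero at $s$;
- every weakly connected component meets $C$.

Let $I\subseteq C$ be the set of points of $C$ with indegree one, and let $\pi$ be the partition of $C$ induced by the components.

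Storing all pairs $(I,\pi)$ would cost a logarithmic factor in the exponent. We avoid this with the rank-based method of Bodlaender et al. [9], which builds on the cut counting of Cygan et al. [11]. Associate with an admissible partial plan the vector $y$ over $\mathrm{GF}(2)$, indexed by pairs of subsets of $C$, with

$$y(J,X)=1\iff J=I,\ s\in X,\text{ and } X\text{ is a union of blocks of }\pi.$$

For strong connectivity we require admissibility for both arc systems and take the tensor product of their vectors.

---

**Algorithm 1** Solution of a subproblem

**input:** a subproblem $(U,A)$ and the lists of all subproblems at the children of $U$
**output:** a list $\mathcal L(U,A)$ of admissible partial plans

1. If $U$ is a leaf, generate all partial plans.
2. Otherwise, for every $b\in\mathcal F_U$ with no center in $C$, combine $b$ with every pair in $\mathcal L(U_1,A\cup b)\times\mathcal L(U_2,A\cup b)$.
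3. Delete the partial plans that are not admissible, and sort the others by nondecreasing cost.
4. Return those whose vector is not in the span of the preceding vectors.

---

**Lemma 4.** *Given a tree of width $w$ and its families, a cheapest valid plan can be computed in time $2^{O(w)}n^{O(1)}$.*

*Proof.* We apply Algorithm 1 to all subproblems, from the leaves upwards. For each ball of $s$ there are at most $2n\cdot2^w$ subproblems. The vectors have dimension at most $16^{w+1}$, which also bounds the length of each list. A leaf has $2^{O(w)}n$ partial plans. This gives the running time.

Take a valid plan and a node $U$, with corresponding subproblem $(U,A)$. No arc chosen at a leaf outside $U$ touches $U\setminus C$. Indeed, its endpoint in $U$ would have its ball at a proper ancestor of $U$, and would thus belong to $C$. It follows that the partial plan at $U$ is admissible.

The remaining arcs define a set $I'\subseteq C$ and a partition $\pi'$ of $C$ in the same way. Put $J=C\setminus(I'\cup\{s\})$. Replacing the partial plan by another admissible one for $(U,A)$ gives a valid plan if and only if the new one has $I=J$ and the finest common coarsening of $\pi$ and $\pi'$ has a single block.

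If this coarsening has $k$ blocks, exactly $2^{k-1}$ sets containing $s$ are unions of blocks of both partitions. The replacement is therefore valid if and only if

$$\sum_X y(J,X)=1\quad\text{in }\mathrm{GF}(2),\tag{3}$$

where $X$ runs over the unions of blocks of $\pi'$ that contain $s$. For strong connectivity we multiply the two sums, which again gives a linear function of the vector.

A vector discarded in Step 4 is a sum of returned vectors whose partial plans cost no more. If it satisfies (3), so does one of these. Now start with a cheapest valid plan and process its nodes from the leaves upwards. When we reach $U$, its partial plan is among those generated by Algorithm 1. We can thus replace it by a member of $\mathcal L(U,A)$ without losing validity or increasing the cost. At the root we have $C=\{s\}$, so admissible means valid. The cheapest member of the lists at the root is a cheapest valid plan. □

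## 5 Applications

### 5.1 Symmetric Connectivity

The symmetric connectivity problem is *NP*-hard in the plane [12]. Integer programming algorithms are due to Althaus et al. [1], Montemanni and Gambardella [15], and Baumann et al. [4]. Bentert et al. [5] solve the problem for arbitrary edge costs in time $3^nn^{O(1)}$, and show that ETH excludes time $2^{o(n)}$ in that generality. We know of no earlier subexponential algorithm for Euclidean instances.

**Theorem 1.** *For fixed $d\ge2$ and $\alpha\ge1$, and with exact arithmetic on the costs, symmetric connectivity and symmetric multicast on $n$ points in $\mathbb{R}^d$ can be solved deterministically in time $2^{O(n^{1-1/d})}$.*

*Proof.* Along a path from the root, the sizes of the nodes decrease geometrically. Since $3/4-1/d>0$, the bounds of Lemma 2 sum to $w=O(n^{1/4}n^{3/4-1/d})=O(n^{1-1/d})$. The tree can be built in time $2^{O(n^{1-1/d})}$. The claim follows from Lemmas 3 and 4. □

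### 5.2 Multicast, Broadcast and Strong Connectivity

The strong connectivity problem was studied by Kirousis et al. [14] and the broadcast problem by Clementi et al. [10]. For $\alpha>1$, both are *NP*-hard in the plane [12]. If all transmitters must use the same range, broadcast becomes a connected domination problem in a unit ball graph, for which de Berg et al. [7] give a subexponential algorithm. Their method needs a given family of objects of similar size, whereas here the radii are decision variables of arbitrary magnitude.

**Theorem 2.** *For fixed $d\ge2$ and $\alpha\ge1$, and with exact arithmetic on the costs, multicast, broadcast and strong connectivity on $n$ points of spread $\Delta$ in $\mathbb{R}^d$ can be solved deterministically in time*

$$2^{O(\min\{n,\ n^{1-1/d}+\log\Delta\,\log^2n\})}.$$

*Proof.* The tree has depth $O(\log n)$, so the second bound follows as in Theorem 1.

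The first bound is standard dynamic programming over subsets. For multicast, a state is the set of points reached so far. A transition pays for a ball centered in this set and adds the points it contains. We seek a shortest path from $\{s\}$ to a superset of $T$.

A digraph is strongly connected if and only if it can be grown from $\{s\}$ by repeatedly adding a path of new points whose first point has an arc from an old point and whose last point has an arc to an old point. We fix each range when its point is added. It suffices to store the old points, the points they cover, the points of the unfinished path, and the ball of its last point. This gives $2^{O(n)}$ states. □

In particular, the running time is $2^{O(n^{1-1/d})}$ whenever $\log\Delta=O(n^{1-1/d}/\log^2n)$. This includes all instances with polynomially bounded integer coordinates, such as those used in [1, 4].

## 6 Hardness Results

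### 6.1 Broadcast and Strong Connectivity in the Plane

Reductions to geometric problems in the plane usually draw a formula with wires, which increases its size quadratically. Linear-size reductions are known for domination in ball graphs in $\mathbb{R}^3$ [8]. We obtain one in the plane by giving each variable its own scale.

The clauses form a small cluster, and the message travels away from it in steps that roughly double in length. Each disk used on the way reaches back almost exactly to the cluster. Which clauses it covers depends on which of two relays transmits. Exponential chains of this kind are familiar from interference minimization [16]. The following normal form is a variant of the linear satisfiability problem, which Arkin et al. [2] introduced to study covering with pairs of intervals.

**Lemma 5.** *A 3-CNF formula with $m$ clauses can be transformed in polynomial time into an equisatisfiable CNF formula with $O(m)$ variables and clauses, together with positions $k(\cdot)\in\{0,\dots,M\}$, $M=O(m)$, having the following properties. The positions of the clauses are distinct, odd and at least $5$. The positions of the literals are even. A literal $\ell$ belongs to a clause $C$ if and only if $|k(\ell)-k(C)|=1$.*

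*Proof.* While a literal $\ell$ of an original variable occurs in two clauses, replace these two occurrences by new variables $y$ and $y'$. With a third new variable $z$, add the clauses

$$\neg y\vee z,\qquad \neg y'\vee z,\qquad \neg z\vee\ell,$$

and call the first two a *pair*. These clauses force $y$ and $y'$ to imply $\ell$, and they hold for $y=y'=z=\ell$. Satisfiability is thus preserved. Each step reduces the number of occurrences of original literals by one, so there are at most $3m$ steps. In the end, the only literals occurring more than once are the literals $z$, each in its own pair.

Number the pairs and the unpaired clauses by $b=1,2,\dots$. A pair receives the positions $6b-1$ and $6b+1$, and an unpaired clause receives $6b-1$. The common literal of a pair receives $6b$. A literal occurring only in the clause at $6b\pm1$ receives $6b\pm2$, and a literal occurring nowhere receives $0$. □

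**The Construction** Let $\alpha>1$. Fix an integer $L\ge100$ such that $\eta=16/L$ satisfies

$$(1-\eta)^\alpha>(3/4)^{\alpha-1}.\tag{4}$$

Note that $\eta<1/4$. Identify the plane with $\mathbb{C}$, and put $a=LM^2$ and $\omega=(a+2\mathrm i)/(a-2\mathrm i)$. Then $|\omega|=1$ and $3<a|\omega-1|<4$, and the argument of $\omega$ is at most $4/a$. For $0\le k,l\le M$, the distance $|\omega^k-\omega^l|$ is an increasing function of $|k-l|$ and is at most $4M/a$. Since $|\omega+1|^2\ge3$, we have

$$a^2|\omega^2-1|^2\ \ge\ a^2|\omega-1|^2+18\ >\ 25.\tag{5}$$

We will also use the identity

$$|R\omega^k-R'\omega^l|^2=(R-R')^2+RR'\,|\omega^k-\omega^l|^2.\tag{6}$$

Each clause $C$ is represented by the point $a\omega^{k(C)}$. Let $Q$ be the set of these *clause points*.

Next we form a sequence of sets $E_0,\dots,E_h$, with $h=O(m)$. It begins with $E_0=E_1=\{0\}$. For each variable $x$ we append

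$$\{\mu\},\quad\{k(x),k(\neg x)\},\quad\{\mu\},\qquad\text{where }\mu=\tfrac12\bigl(k(x)+k(\neg x)\bigr).$$

The *layers* are the sets $V_j=\{R_j\omega^k\mid k\in E_j\}$, for radii $R_j$ defined below. The middle layer of a variable is its *choice layer*, whose points represent its two literals. By (6), all distances between $V_j$ and $V_{j+1}$ have a common value $\rho_j$. The source $s$ is the point of $V_0$, and $t$ denotes the point of $V_h$.

Set $R_0=a+LM$. Given $R_j\ge R_0$, let $g_j=R_j-a$ and define the target

$$\tau_j=\begin{cases}|R_j-a\omega| & \text{if } V_j \text{ is a choice layer,}\\ g_j-1&\text{otherwise.}\end{cases}$$

Then $g_j-1\le\tau_j\le g_j+4$. Let $R_{j+1}\ge R_j$ be the smallest multiple of $1/a$ for which $\rho_j\ge\tau_j$. For all $0\le k,l\le M$ we have

$$R_j|\omega^k-\omega^l|\le4M+4Mg_j/a\le 8g_j/L\le\eta\,\tau_j.\tag{7}$$

In particular, $R_{j+1}=R_j$ would be too small. As $\rho_j$ is an increasing and 1-Lipschitz function of $R_{j+1}\ge R_j$, minimality and the triangle inequality give

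$$\tau_j\le\rho_j<\tau_j+1/a,\qquad(1-\eta)\rho_j\le R_{j+1}-R_j\le\rho_j.\tag{8}$$

**Lemma 6.** *The construction has the following properties.*

(a) *$\rho_j\le\rho_{j+1}\le3\rho_j$ for $j\le h-2$.*

(b) *$(R_l-R_j)^\alpha>\rho_j^\alpha+\dots+\rho_{l-1}^\alpha$ for $l\ge j+2$.*

(c) *Let $j<h$ and $p\in V_j$. If $p$ represents a literal, the disk of radius $\rho_j$ around $p$ contains exactly those clause points whose clauses contain this literal. Otherwise it contains no clause point.*

*Proof.* We have $g_j-1\le\rho_j\le g_j+5$, so $\rho_{j+1}-\rho_j$ differs from $R_{j+1}-R_j$ by at most $6$. As $\rho_j\ge99$, (a) follows from (8).

For (b), let $S=\rho_j+\dots+\rho_{l-1}$. By (a), no term exceeds $3S/4$. Using (4) and (8),

$$\rho_j^\alpha+\dots+\rho_{l-1}^\alpha\le(3/4)^{\alpha-1}S^\alpha<(1-\eta)^\alpha S^\alpha\le(R_l-R_j)^\alpha.$$

For (c), let $p$ represent $\ell$. If $\ell\in C$, the point of $C$ has distance $\tau_j\le\rho_j$ from $p$. Otherwise the two positions differ by at least two. By (5) and (6), the squared distance is then at least $\tau_j^2+18R_j/a>(\tau_j+1/a)^2>\rho_j^2$. If $V_j$ is not a choice layer, then $\rho_j<g_j$, and all clause points have distance at least $g_j$ from $p$. □

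The broadcast instance consists of $Q$ and the layers. For strong connectivity the clause points need a way back to $s$, so we add the set

$$B=\{(a-3,y)\in\mathbb{Z}^2\mid 0\le y\le4M\}\ \cup\ \{(x,0)\in\mathbb{Z}^2\mid a-3\le x<R_0\}.$$

Both instances have $O(m)$ points.

For broadcast put $\nu(p)=0$ for all $p$. For strong connectivity let $\nu(p)$ be the distance from $p$ to a nearest other point. Every feasible assignment satisfies $r\ge\nu$. In the strong connectivity instance, the nearest neighbors are as follows.

- A clause point has first coordinate between $a-8M^2/a\ge a-1$ and $a$. By (5), it is more than $5$ away from $(a,0)$ and from all other clause points. Its second coordinate thus lies in $(4,4M]$. Hence its nearest neighbor is in $B$, at a distance in $[2,4)$.
- The set $B\cup\{s\}$ is connected by steps of length one, and $\nu=1$ on it.
- Two distinct points in the same layer $V_j$ are each other's nearest neighbors. By (7), their distance is less than $\rho_j/4$. By (8) and Lemma 6(a), both $R_j-R_{j-1}$ and $R_{j+1}-R_j$ exceed $\rho_j/4$.

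In both instances, $\nu$ therefore has a common value $\nu_j\le\rho_j$ on $V_j$ for every $j<h$. Call an assignment *canonical* if for each $j<h$ one chosen point of $V_j$ has range $\rho_j$, and $r=\nu$ at all other points. Every canonical assignment has cost

$$\Lambda=\sum_{p}\nu(p)^\alpha+\sum_{j<h}(\rho_j^\alpha-\nu_j^\alpha).$$

**Lemma 7.** *In both instances, every feasible assignment costs at least $\Lambda$, with equality only if it is canonical.*

*Proof.* Give the points of $V_j$ level $j$ and all other points level $0$. Follow a simple path from $s$ to $t$ in $D_r$. Consider an arc $(p,p')$ that raises the highest level visited so far, say from $j$ to $l$. We claim that

$$r(p)^\alpha-\nu(p)^\alpha\ \ge\ \sum_{i=j}^{l-1}(\rho_i^\alpha-\nu_i^\alpha),\tag{9}$$

with equality only if $p\in V_j$, $l=j+1$ and $r(p)=\rho_j$. We distinguish three cases.

(a) If $p\in V_{l-1}$, then $j=l-1$ and $r(p)\ge\rho_j$, which proves the claim.

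(b) If $p\in V_{j'}$ with $j'\le l-2$, then $r(p)\ge R_l-R_{j'}$. By Lemma 6(b), the left-hand side of (9) exceeds $\sum_{i=j'}^{l-1}(\rho_i^\alpha-\nu_i^\alpha)$. Since $j'\le j$ and all terms are nonnegative, (9) holds strictly.

(c) If $p\in Q\cup B$, then $\delta=R_0-|p|$ is positive and at least $\nu(p)$. Using Lemma 6(b) for $l\ge2$, and $R_1-R_0=\rho_0$ for $l=1$, we get

$$r(p)^\alpha\ge(R_l-R_0+\delta)^\alpha>(R_l-R_0)^\alpha+\delta^\alpha\ge\sum_{i<l}\rho_i^\alpha+\nu(p)^\alpha.$$

Again (9) holds strictly.

The arcs considered have distinct tails, and their index sets $\{j,\dots,l-1\}$ partition $\{0,\dots,h-1\}$. Summing (9), and using $r\ge\nu$ at all other points, proves the lemma. □

**Theorem 3.** *Let $\alpha>1$ be fixed. From a 3-CNF formula with $m$ clauses one can construct, in polynomial time, a broadcast instance with $O(m)$ rational points in the plane and spread $2^{O(m)}$, such that satisfiability can be decided in polynomial time from any optimal assignment. The same holds for strong connectivity.*

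*Proof.* Each $R_{j+1}$ is found by binary search, comparing squared distances. By Lemma 6(a), $R_h=2^{O(m)}$. Hence all coordinates have polynomial length. As distinct points are at least one apart, the spread is $2^{O(m)}$.

A canonical assignment selects one literal of each variable. Under such an assignment, $s$ reaches all layers and, if present, all of $B$.

In the strong connectivity instance, every point also reaches $s$. A chosen point other than $s$ reaches the preceding layer by Lemma 6(a). An unchosen point of a choice layer reaches the chosen one. The clause points reach $B$, which leads to $s$. Finally, $t$ reaches some other point.

It remains to see which clause points are reached. No disk of radius $\nu(p)$ in a canonical assignment contains a clause point other than its center. For broadcast this is trivial. For strong connectivity and $p\in Q\cup B$, it follows from the distances listed above. An unchosen point of a choice layer $V_j$ has range less than $\rho_j/4<g_j$, and $\nu(t)\le\rho_{h-1}<g_h$. By Lemma 6(c), a canonical assignment is therefore feasible if and only if its literals satisfy every clause.

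By Lemma 7, all optimal assignments are canonical if the formula is satisfiable, and none is canonical otherwise. Whether an assignment is canonical can be checked by comparing squared distances. □

Under ETH, 3-SAT cannot be solved in time $2^{o(m)}$ [13]. We thus obtain the following, where polynomial factors in the input length are allowed.

**Corollary 1.** *Let $\alpha>1$, and consider broadcast, multicast or strong connectivity in the plane. An algorithm with running time $2^{O(n^\beta)}$, $\beta>0$, yields one for 3-SAT with running time $2^{O(m^\beta)}$. If ETH holds, there is no algorithm with running time $2^{o(n+\log\Delta)}$.*

Under ETH, the bound $2^{O(n)}$ of Theorem 2 is thus optimal for $\alpha>1$, and its dependence on $\log\Delta$ is optimal up to the factor $\log^2n$.

### 6.2 Instances with Small Spread

An *induced grid graph* is a finite induced subgraph of the unit grid on $\mathbb{Z}^d$, given by its coordinates. De Berg et al. [7, Table 1] show that, under ETH, the following problems have no $2^{o(N^{1-1/d})}$ algorithm on such graphs with $N$ vertices: Hamiltonian cycle and feedback vertex set for $d\ge2$, and connected vertex cover for $d\ge3$. For each of them it suffices to consider connected graphs with $N\ge3$.

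**Theorem 4.** *Let $d\ge2$ and $\alpha\ge1$ be fixed. For connected induced grid graphs in $\mathbb{Z}^d$ with $N\ge3$ vertices there are polynomial-time reductions*

(a) *from Hamiltonian cycle to strong connectivity, and*

(b) *from feedback vertex set if $d=2$, and from connected vertex cover if $d\ge3$, to symmetric connectivity,*

*each producing $n=O(N)$ points of spread $O(n)$ in $\mathbb{R}^d$.*

*Proof.* Let $H$ be a connected subgraph of the grid, not necessarily induced. Scale it by six and subdivide each edge into six unit steps. This gives $n$ points, and any two that are not joined by a step are at least $\sqrt2$ apart.

Take a rational point $(c,\sigma)$ on the unit circle close to $(1,0)$, with $\sigma>0$, and put $\lambda=3-2c>1$. In any half of an edge we can make the first or the last step *long*. We give it length $\lambda$, and replace the other two steps by the unit vectors $(c,\sigma)$ and $(c,-\sigma)$ in a coordinate plane containing the edge. With $O(\log n)$ bits, we can choose $\sigma$ so small that no point moves by more than $1/10$ and $n(\lambda^\alpha-1)<1.2^\alpha-1$.

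All distances other than the steps then exceed $1.2$. Every point needs range at least one, and giving all points range $\lambda$ is feasible. Hence an optimal assignment uses only the ranges $1$ and $\lambda$, and it minimizes the number of *raised* points, those of range $\lambda$. The spread is $O(n)$ because $H$ is connected. Let $G$ be the given graph.

(a) Take $H=G$, and on each edge make one step at the midpoint long. The unit steps form $N$ components, one for each vertex. Each component must contain a raised point, and each point lies on at most one long step. A strongly connected digraph in which all outdegrees are one is a cycle. Thus $N$ raised points suffice if and only if $G$ has a Hamiltonian cycle.

(b) Fix a set $Y\subseteq V(H)$ of *hubs*. Call $S\subseteq Y$ *connecting* if any two edges of $H$ are joined by a sequence of edges in which consecutive edges share a vertex outside $Y\setminus S$. At each hub, make all but one of the incident steps long. Let $\kappa$ be the number of components formed by the unit steps. We claim that the minimum number of raised points is $\kappa-1$ plus the minimum size of a connecting set.

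A feasible assignment uses at least $\kappa-1$ long steps. Their endpoints that are not hubs are distinct and raised. The raised hubs form a connecting set, because every other hub has degree one in $G_r$. Conversely, if $S$ is connecting, the unit steps and the long steps at $S$ connect all points. Some $\kappa-1$ of these long steps suffice, and they have at most $\kappa-1+|S|$ endpoints. This proves the claim.

For $d\ge3$, take $H=G$ and $Y=V(G)$. Since $G$ is connected and has at least two edges, the connecting sets are exactly its connected vertex covers.

For $d=2$, consider all unit cells with a corner in $V(G)$, and join the center of each to its four corners. The map $(x,y)\mapsto(x+y,x-y)$ turns the resulting graph $H$ into a connected subgraph of the grid with $O(N)$ vertices. Let $Y=V(G)$. We argue in the original coordinates.

Each cell, and each vertex of $H$ that is not a hub, lies in one face of $G$. Since $G$ is connected, a walk along the boundary of a face passes all our cells in that face. Consecutive cells on this walk share a side that is not an edge of $G$. As $G$ is induced, this side has an endpoint that is not a hub. For $S=\emptyset$, the classes of mutually joined edges of $H$ thus correspond to the faces of $G$.

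Adding a vertex to $S$ merges the classes of its incident faces, just as deleting it from $G$ merges these faces. So $S$ is connecting if and only if $G-S$ has a single face, that is, if and only if $G-S$ is a forest. □

**Corollary 2.** *Let $d\ge2$ and $\alpha\ge1$. If ETH holds, neither symmetric nor strong connectivity in $\mathbb{R}^d$ can be solved in time $2^{o(n^{1-1/d})}$, even for spread $O(n)$.*

## 7 Conclusion

Symmetric connectivity and broadcast share a submodular objective function, and both are easy when it is replaced by a linear one. Geometry nevertheless affects them differently. A symmetric link is paid for at both ends, so distant stations can interact with a small region only through a few stations inside it. This yields a subexponential algorithm in every fixed dimension. A directed link is paid for by the sender alone, so stations at linearly many scales can act on one small cluster. For $\alpha>1$ this suffices to encode 3-SAT in the plane with linear size, while for polynomial spread the subexponential bound remains valid.

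We have not determined the best exponent for broadcast with polynomial spread. The constants in our algorithms are large, and we make no claim about their practical performance. The conflicts between balls given by Lemma 1 hold for every optimal solution, so they could also be tested as additional constraints in branch and bound-algorithms such as those of [4].

## Bibliography

[1] E. Althaus, G. Calinescu, I. I. Mandoiu, S. Prasad, N. Tchervenski, and A. Zelikovsky. Power efficient range assignment for symmetric connectivity in static ad hoc wireless networks. *Wirel. Netw.*, 12(3):287–299, 2006.

[2] E. M. Arkin, A. Banik, P. Carmi, G. Citovsky, M. J. Katz, J. S. B. Mitchell, and M. Simakov. Selecting and covering colored points. *Discrete Appl. Math.*, 250:75–86, 2018.

[3] S. Bartlmae. Inapproximability of Euclidean Steiner tree. arXiv:2611.24611, 2026.

[4] F. Baumann, S. Berckey, and C. Buchheim. Exact algorithms for combinatorial optimization problems with submodular objective functions. In *Facets of Combinatorial Optimization*. Springer, 2013.

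[5] M. Bentert, R. van Bevern, A. Nichterlein, and R. Niedermeier. Parameterized algorithms for power-efficient connected symmetric wireless sensor networks. arXiv:1706.03177, 2017.

[6] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, and S. Kolay. An ETH-tight exact algorithm for Euclidean TSP. arXiv:1807.06933, 2018.

[7] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden. A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. arXiv:1803.10633, 2018.

[8] M. de Berg and S. Kisfaludi-Bak. Lower bounds for dominating set in ball graphs and for weighted dominating set in unit-ball graphs. arXiv:2601.08425.

[9] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.*, 243:86–111, 2015.

[10] A. E. F. Clementi, P. Crescenzi, P. Penna, G. Rossi, and P. Vocca. On the complexity of computing minimum energy consumption broadcast subgraphs. In *STACS 2001*, pages 121–131, 2001.

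[11] M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J. M. M. van Rooij, and J. O. Wojtaszczyk. Solving connectivity problems parameterized by treewidth in single exponential time. In *FOCS 2011*, pages 150–159, 2011.

[12] B. Fuchs. On the hardness of range assignment problems. *Networks*, 52(4):183–195, 2008.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

[14] L. M. Kirousis, E. Kranakis, D. Krizanc, and A. Pelc. Power consumption in packet radio networks. *Theor. Comput. Sci.*, 243:289–305, 2000.

[15] R. Montemanni and L. M. Gambardella. Exact algorithms for the minimum power symmetric connectivity problem in wireless networks. *Comput. Oper. Res.*, 32:2891–2904, 2005.

[16] P. von Rickenbach, S. Schmid, R. Wattenhofer, and A. Zollinger. A robust interference model for wireless ad-hoc networks. In *IPDPS 2005*, 2005.

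[17] W. D. Smith and N. C. Wormald. Geometric separator theorems and applications. In *FOCS 1998*, pages 232–243, 1998.
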